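\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\UU{\mathcal{U}}
\def\II{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}

\newenvironment{dem}{\vskip 2mm\noindent {\it Proof} :}
                    {\hfill $\square$ \vskip 2mm \noindent}

\begin{document}

\title{Threshold phenomena for finite-range pair ferromagnets on $\{1,\ldots,r\}^{\ZZ^d}$:\\ exponential mixing at almost every field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider periodic ferromagnets on $\{1,\ldots,r\}^{\ZZ^d}$ with finite-range pair interactions and arbitrary positive single-site weights; hard constraints are allowed if each site has an unconstrained state. In every dimension and at every temperature, we prove that the influence of the boundary decays exponentially, and that the pressure is analytic, for all external fields outside a closed set of Lebesgue measure zero. Exponential decay holds exactly where the magnetization is differentiable and Russo's formula gives its derivative. It follows that the threshold inequality of \cite{Talagrand} and \cite{Rossignol} extends to these measures, with an exponent depending on the model and on the two fields compared.
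\end{abstract}

\section{Introduction}
The approximate zero-one law of \cite{Russo} says that an increasing event for which no coordinate is likely to be pivotal has a sharp threshold. \cite{Talagrand} made this quantitative, and \cite{Rossignol}, building on \cite{BKKKL}, extended the estimate to countable products of $\{1,\ldots,r\}$. For an increasing event $A$ and a coordinate $x$, put
$$A_x=\{\sigma\in A:\ \mbox{replacing $\sigma_x$ by $1$ gives a configuration outside $A$}\}\;.$$
If $(\mu_h)$ is a family of product measures which increases at a positive speed, then
\begin{equation}
\label{eq:Tal}
\mu_{h_1}(A)(1-\mu_{h_2}(A))\leq \gamma^{c}\;,\qquad \gamma=\sup_{h\in[h_1,h_2]}\sup_x\mu_h(A_x)\;,
\end{equation}
where $c>0$ does not depend on $A$. On an infinite product, the proof has to do with only one half of Russo's formula: the derivative of $\mu_h(A)$ is at least the sum of the contributions of the coordinates, and it can be larger.

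That extension was written for the work of \cite{Berg08} on dependent percolation. There, the high-temperature planar Ising model is represented as an increasing function of independent variables, and the representation is useful because the influence of the boundary condition decays exponentially. Mixing is also what \cite{KLMM} assume, in the form of a logarithmic Sobolev inequality, to extend the theory of pivotal influences to Markov fields. \cite{GrahamGrimmett} need no mixing, but they replace pivotal probabilities by covariances, which can be much larger. One is thus led to a basic question: when does a ferromagnet on $\{1,\ldots,r\}^{\ZZ^d}$ mix exponentially?

A convexity argument gives uniqueness of the Gibbs measure for all but countably many values of the external field $h$ \citep{LebowitzMartinLof}, but it gives no rate. Outside perturbative regimes, rates have come from special structure. The theorem of \cite{LeeYang} and its extensions give analyticity and exponential decay of correlations for $h\neq0$; see \cite{PenroseLebowitz} and \cite{FrohlichRodriguez}, and \cite{Ott} for the boundary influence in the Ising model. For models with a spin-flip symmetry, \cite{PanagiotisVeitch} and \cite{EHL} prove sharpness of the transition in the temperature. A general ferromagnet has neither the Lee--Yang property nor a symmetry, and its critical fields cannot be located in advance. Already the Blume--Capel model can have transitions at non-zero fields. To our knowledge, nothing so far excluded that correlations decay slowly on a whole interval of fields.

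We exclude this for every periodic ferromagnet with finite-range pair interactions, in the sense of section \ref{sec:ferro}. Let $m(h)$ be the magnetization and $\chi(h)$ the susceptibility, defined as a sum of covariances. The valid half of Russo's formula reads $m'(h)\geq\chi(h)$. Our main result, Theorem \ref{theo:main}, states that
$$\mbox{the model mixes exponentially at }h\quad\Longleftrightarrow\quad m'(h)\mbox{ exists and }m'(h)=\chi(h)<\infty\;,$$
and that \emph{these conditions hold on an open set of full Lebesgue measure}. Apart from countably many fields, they are equivalent to $\chi(h)<\infty$ alone, a conclusion which for the Ising model at zero field comes from the inequality of \cite{Simon}. The pressure is analytic on the same open set (Corollary \ref{coro:analytic}), and (\ref{eq:Tal}) holds for all $h_1<h_2$ with no mixing assumption (Corollary \ref{coro:threshold}).

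The proof uses two known tools. One is the swapping of clusters between two independent copies of the model; see \cite{Berg93}, \cite{CMR} and \cite{Sheffield}. The other is the decision tree inequality of \cite{OSSS}, as extended to monotonic measures by \cite{DRT} and \cite{Hutchcroft}. The new step is to give the copies different fields $a<h<b$, and to study the clusters on which the copy with the \emph{larger} field is above the other. These clusters are favoured by the difference of the fields. Yet an exact identity shows that they can percolate only if $m$ or $\chi$ varies by a definite amount between $a$ and $b$. For almost every $h$, we can therefore choose $a$ and $b$ so that they do not. The pair $(h,h)$ is then strictly subcritical, and a sharp threshold argument gives exponential decay.

Section \ref{sec:ferro} describes the models, and section \ref{sec:cov} establishes a covariance inequality for two copies. We deduce exponential mixing from it in section \ref{sec:mixing}, and return to (\ref{eq:Tal}) in section \ref{sec:threshold}.

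\section{Ferromagnets on $\{1,\ldots,r\}^{\ZZ^d}$}
\label{sec:ferro}
Fix integers $d,R,N\geq1$ and $r\geq2$, and let $Q=\{0,\ldots,N-1\}^d$. Two distinct sites $x,y\in\ZZ^d$ form an edge $xy$ when $\|x-y\|_\infty\leq R$. We write $\dist$ for the graph distance, $B_n(x)$ for the ball and $\partial_n(x)$ for the sphere of radius $n$, and $\Delta=|B_1(0)|$. A \emph{ferromagnet} is a family of weights $w_x(s)>0$ and $w_{xy}(s,t)=w_{yx}(t,s)\geq0$, where $s,t\in\{1,\ldots,r\}$, such that:
\begin{description}
\item[(H1)] the weights are invariant under the translations of $N\ZZ^d$;
\item[(H2)] $w_{xy}(s,t)\,w_{xy}(s',t')\geq w_{xy}(s,t')\,w_{xy}(s',t)$ whenever $s\geq s'$ and $t\geq t'$;
\item[(H3)] every site $x$ has a \emph{safe state} $o_x$, such that $w_{xy}(o_x,t)>0$ for all $y$ and $t$.
\end{description}
The temperature is absorbed in the weights, and (H3) is automatic when they are all positive. One may take $w_{xy}(s,t)=e^{J_{xy}st}$ with $J_{xy}\geq0$ and any $w_x$. This covers the Blume--Capel model, and the Ising model in a periodic field of varying sign. Other examples are the Widom--Rowlinson model and, after reversing the order on odd sites, the nearest-neighbour hard-core model, for which $h$ tunes the ratio of the even and odd activities.

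For a finite set $\Lambda$, a configuration $\xi$ and $h\in\RR$, define, on the configurations $\sigma$ equal to $\xi$ outside $\Lambda$:
$$\mu^\xi_{\Lambda,h}(\sigma)=\frac1{Z^\xi_{\Lambda,h}}\prod_{x\in\Lambda}w_x(\sigma_x)e^{h\sigma_x}\prod_{xy\cap\Lambda\neq\emptyset}w_{xy}(\sigma_x,\sigma_y)\;.$$
By (H3), $Z^\xi_{\Lambda,h}>0$ for every $\xi$. The superscripts $+$ and $-$ stand for $\xi\equiv r$ and $\xi\equiv1$. A configuration is \emph{allowed} if none of the relevant edge weights vanishes.

Throughout, the fields range over an arbitrary bounded open interval, and constants may depend on this interval and on the ferromagnet. There is then $\kappa>0$ such that every one-site probability $\mu^\xi_{\{x\},h}(\sigma_x=s)$ is either $0$ or at least $\kappa$. For $s=o_x$ it is at least $\kappa$.

We recall some standard facts. By (H2) and the four functions theorem \citep{AD}, $\mu^\xi_{\Lambda,h}$ satisfies the FKG inequality and is stochastically increasing in $\xi$ and in the field, even if the field depends on the site. Hence $\mu^+_{\Lambda,h}$ decreases, as $\Lambda\uparrow\ZZ^d$, to the largest Gibbs measure $\mu_h$, which is periodic. Define:
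$$m(h)=\sum_{x\in Q}\mu_h(\sigma_x)\;,\qquad \chi(h)=\sum_{x\in Q}\sum_{y\in\ZZ^d}\Cov_{\mu_h}(\sigma_x,\sigma_y)\in[0,\infty]\;,$$
$$\delta_n(h)=\max_x\left[\mu^+_{B_n(x),h}(\sigma_x)-\mu^-_{B_n(x),h}(\sigma_x)\right]\;.$$
We say that $h$ is \emph{regular}, or that the model mixes exponentially at $h$, if $\delta_n(h)\leq Ce^{-cn}$ for some $C,c>0$ and all $n$. This is the property usually called weak spatial mixing.

Let $\UU$ be the set of fields with a unique Gibbs measure, that is, with $\delta_n(h)\to0$. It is the set of continuity points of the nondecreasing function $m$, so its complement is countable. Indeed, putting the sites near the boundary in their safe states shows that the pressure $\psi(h)=\lim_n|Q||B_n(0)|^{-1}\log Z^\xi_{B_n(0),h}$ does not depend on $\xi$, and that the limit is uniform in $\xi$. Thus $\psi$ is a primitive both of $m$ and of the magnetization of the smallest Gibbs measure. The former is right-continuous and the latter left-continuous, so the latter equals $m(h-)$.

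For $s>0$ and finite $\Lambda$, the measure $\mu_{h+s}$ dominates the measure obtained by tilting $\mu_h$ by $\exp(s\sum_{y\in\Lambda}\sigma_y)$. Letting $s\downarrow0$ and then $\Lambda\uparrow\ZZ^d$ gives the valid half of Russo's formula: for every bounded, measurable, increasing $F$,
\begin{equation}
\label{eq:russo}
\liminf_{s\downarrow0}\frac{\mu_{h+s}(F)-\mu_h(F)}{s}\geq\sum_y\Cov_{\mu_h}(F,\sigma_y)\;.
\end{equation}
In particular, $\chi\leq m'<\infty$ almost everywhere. The following lemma is the easy direction of the main theorem, and its proof is classical.

\begin{lemm}
\label{lemm:easy}
The set of regular fields is open. On this set, $m$ is continuously differentiable and $m'=\chi$.
\end{lemm}
\begin{dem}
Couple $\mu^+_{\Lambda,h}$ and $\mu^-_{\Lambda,h}$ monotonically, with $\Lambda=B_{n+k+1}(x)$. The two configurations differ somewhere on $\partial_{n+1}(x)$ with probability at most $|\partial_{n+1}(0)|\delta_k$. The conditional mean of $\sigma_x$ given the spins outside $B_n(x)$ depends only on that sphere, and its oscillation is at most $\delta_n$. Therefore $\delta_{n+k+1}\leq|\partial_{n+1}(0)|\delta_n\delta_k$. It follows that $h$ is regular if and only if $|\partial_{n+1}(0)|\delta_n(h)<1$ for some $n$. This is an open condition, and it gives locally uniform constants.

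The derivative of $h\mapsto\mu^+_{B_L(x),h}(\sigma_x)$ is the sum over $y\in B_L(x)$ of the covariances of $\sigma_x$ and $\sigma_y$. For $y\neq x$, such a covariance is at most $r\delta_{\dist(x,y)-1}(h)$. Near a regular field, each covariance converges uniformly as $L\to\infty$, and hence so does the sum.
\end{dem}

\section{A covariance inequality for two copies, following \cite{DRT}}
\label{sec:cov}
Let $a\leq b$ and $\lambda=b-a$. Under $\PP^\Lambda_{a,b}$, let $\sigma$ have law $\mu^+_{\Lambda,b}$, let $\sigma'$ have law $\mu^-_{\Lambda,a}$, and let $(U_e)$ be uniform variables on $[0,1]$ indexed by the edges, all these being independent. When $a,b\in\UU$, define $\PP_{a,b}$ in the same way with $\mu_b$ and $\mu_a$. It is the limit of $\PP^\Lambda_{a,b}$ as $\Lambda\uparrow\ZZ^d$. Put $D_y=\sigma_y-\sigma'_y$ and $D_y^+=\max(D_y,0)$.

For an edge $e=yz$, write $w=w_{yz}$, $(s,t)=(\sigma_y,\sigma_z)$ and $(s',t')=(\sigma'_y,\sigma'_z)$. Define:
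$$p_e=1-\frac{w(s,t')w(s',t)}{w(s,t)w(s',t')}\quad\mbox{if }D_yD_z>0\;,\qquad p_e=0\quad\mbox{otherwise.}$$
The edge is \emph{open} if $U_e<p_e$. Under $\PP^\Lambda_{a,b}$, the edges which do not meet $\Lambda$ are declared closed. Let $C_x$ be the open cluster of $x$, on which $D$ has a constant sign, and let $V_x=\sum_{y\in C_x}|D_y|$. For $n\geq1$, set
$$\{x\to n\}=\{D_x>0,\ C_x\cap\partial_n(x)\neq\emptyset\}\;,\qquad\{x\to\infty\}=\{D_x>0,\ |C_x|=\infty\}\;.$$
By convention, $\{x\to0\}$ is the sure event.

Let $\omega_e$ be the indicator that $e$ is open and that $D>0$ at its endpoints. On allowed configurations, $\omega_e$ is increasing in $\sigma$ and decreasing in $\sigma'$. Indeed, if $\bar s\geq s>s'$ and $\bar t\geq t>t'$, two applications of (H2) give
$$w(\bar s,t')w(s,t)w(s',\bar t)\leq w(s,t')w(\bar s,t)w(s',\bar t)\leq w(s,t')w(\bar s,\bar t)w(s',t)\;,$$
so $p_e$ does not decrease when $(s,t)$ is raised to $(\bar s,\bar t)$. Lowering $(s',t')$ is symmetric.

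Call \emph{admissible} an increasing function of finitely many of the variables $D_y$ and $\omega_e$. Under $\PP^\Lambda_{a,b}$, we require the edges involved to meet $\Lambda$. The indicator of $\{x\to n\}$ is an example. The mean of an admissible function increases with $b$, and decreases with $a$ and with $\Lambda$.

Let $\mathrm{sw}_S$ be the map which exchanges $\sigma$ and $\sigma'$ on the set $S$.

\begin{lemm}
\label{lemm:swap}
Let $S$ be a finite set containing $x$, and $\Phi$ a bounded measurable function of $(\sigma,\sigma')$. Under $\PP_{a,b}$, and under $\PP^\Lambda_{a,b}$ if $S\subset\Lambda$,
$$\EE\left[\Phi\,;\,D_x<0,\,C_x=S\right]=\EE\left[e^{-\lambda V_x}\,\Phi\circ\mathrm{sw}_S\,;\,D_x>0,\,C_x=S\right]\;.$$
\end{lemm}
\begin{dem}
Condition on the spins outside $S$, and consider the joint weight of the spins in $S$ and of the states of the edges meeting $S$. Whatever the signs of $D$, a closed edge contributes
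$$w(s,t)w(s',t')(1-p_e)=w(s\vee s',t\wedge t')\,w(s\wedge s',t\vee t')\;,$$
which is unchanged by an exchange at either endpoint. An open edge contributes $w(s,t)w(s',t')-w(s,t')w(s',t)$, which is unchanged by an exchange at both endpoints. On $\{C_x=S\}$, no open edge leaves $S$. So applying $\mathrm{sw}_S$ while keeping the states of the edges affects only the factors $e^{b\sigma_y+a\sigma'_y}$. When $D_x>0$, their product is multiplied by $e^{-\lambda V_x}$.
\end{dem}
Take first $a=b=h$. Under $\PP^\Lambda_{h,h}$ we have $D>0$ outside $\Lambda$, so $D_x<0$ forces $C_x\subset\Lambda$. The lemma, with $\Phi=D_x$, gives:
\begin{equation}
\label{eq:boundary}
\mu^+_{\Lambda,h}(\sigma_x)-\mu^-_{\Lambda,h}(\sigma_x)=\EE^\Lambda_{h,h}\left[D_x^+\,;\,C_x\not\subset\Lambda\right]\;.
\end{equation}
Hence $\PP_{h,h}(x\to n+1)\leq\delta_n(h)$ for $h\in\UU$, and by symmetry all clusters are finite under $\PP_{h,h}$.

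Now let $a\leq b$ belong to $\UU$. The event $\{D_x<0,|C_x|=\infty\}$ is decreasing in $\sigma$ and has probability zero under $\PP_{a,a}$. It therefore has probability zero under $\PP_{a,b}$. Define:
$$g_x=D_x^+\left(1-e^{-\lambda V_x}\right)\;,$$
$$\Pi(a,b)=\sum_{x\in Q}\sum_y\Cov_{a,b}(g_x,D_y)\;,\qquad\chi(a,b)=\sum_{x\in Q}\EE_{a,b}\left[D_x^+V_xe^{-\lambda V_x}\,;\,|C_x|<\infty\right]\;.$$
The variable $g_x$ plays the part of the connection to the ghost field in \cite{AizenmanBarsky}. Computing the cluster inside $B_L(x)$ and letting $L\to\infty$ shows that $g_x$ is a bounded limit of admissible functions. By the FKG inequality, all the terms of $\Pi(a,b)$ are nonnegative.

\begin{coro}
\label{coro:identity}
For $a\leq b$ in $\UU$, we have $\EE_{a,b}[g_x]=\mu_b(\sigma_x)-\mu_a(\sigma_x)$ and
\begin{equation}
\label{eq:identity}
\chi(a)+\chi(b)=\Pi(a,b)+2\chi(a,b)\;.
\end{equation}
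In particular, $\chi(h,h)=\chi(h)$ for $h\in\UU$.
\end{coro}
\begin{dem}
Sum Lemma \ref{lemm:swap} over all finite sets $S$. The choice $\Phi=D_x$ gives $\EE[D_x]=\EE[g_x]$. Next take $\Phi=D_xD_y$. The exchange reverses the sign of $D_y$ exactly when $y\in C_x$, so
$$\EE[D_xD_y]=\EE[g_xD_y]+2\,\EE\left[D_x^+D_ye^{-\lambda V_x}\,;\,y\in C_x,\ |C_x|<\infty\right]\;.$$
Subtract $\EE[D_x]\EE[D_y]=\EE[g_x]\EE[D_y]$. By independence, the left-hand side becomes $\Cov_{\mu_a}(\sigma_x,\sigma_y)+\Cov_{\mu_b}(\sigma_x,\sigma_y)$. Summing over $x\in Q$ and $y\in\ZZ^d$ gives (\ref{eq:identity}). When $a=b$, $g_x$ vanishes.
\end{dem}
We turn to decision trees. A finite family $X=(X_i)$ of bounded integer-valued variables is \emph{monotonic} if the conditional law of each $X_i$, given any set of other coordinates, is stochastically increasing in their values. Only values of positive probability are considered. For binary variables, the next lemma is due to \cite{DRT}, and to \cite{Hutchcroft} in this two-function form. We repeat their argument to cover larger alphabets.

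\begin{lemm}
\label{lemm:OSSS}
Let $X$ be monotonic, let $F$ be increasing on its support, and let $f$ be a $\{0,1\}$-valued function computed by a decision tree which queries $X_i$ with probability $q_i$. Then,
$$\Cov(F,f)\leq2\sum_iq_i\Cov(F,X_i)\;.$$
\end{lemm}
\begin{dem}
Let $\nu$ be the law of $X$ and $M$ the number of coordinates. Let $u$ and $v$ be independent sequences of $M$ independent uniform variables. Generate $X$ by running the tree: the $t$-th queried coordinate $i_t$ receives the $u_t$-quantile of its conditional law given the previous ones. When the tree stops, after $\tau$ queries, go through the remaining coordinates in a fixed order. Both $i_t$ and the event $\{t\leq\tau\}$ are determined by $u_{<t}$.

Generate $Y^t$ by the same quantile rule and in the same order $(i_s)$, but from the sequence
$$v_1,\ldots,v_t,\ u_{t+1},\ldots,u_\tau,\ v_{\tau+1},\ldots,v_M\;,$$
which is just $v$ if $t\geq\tau$. Given $u_{\leq t}$, each step uses a uniform variable independent of the previous steps and of the choice of the current coordinate. So $Y^t$ has conditional law $\nu$ given $u_{\leq t}$. As $f(Y^0)=f(X)$ and $Y^M$ is independent of $X$,
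$$\Cov(F,f)=\EE\left[f(X)\left(F(Y^0)-F(Y^M)\right)\right]\leq\sum_{t=1}^M\EE\left[|F(Y^{t-1})-F(Y^t)|\,;\,t\leq\tau\right]\;.$$
Condition on $u_{<t}$, with $t\leq\tau$ and $i_t=i$. The vectors $Y^{t-1}$ and $Y^t$ are ordered like their $i$-th coordinates, and are equal if these are. Thus,
$$|F(Y^{t-1})-F(Y^t)|\leq\left(F(Y^{t-1})-F(Y^t)\right)\left(Y^{t-1}_i-Y^t_i\right)\;.$$
Expand the product. The two diagonal terms have mean $\nu(FX_i)$. For the cross terms, we apply Harris' inequality given $u$, since $Y^{t-1}$ and $Y^t$ are increasing in $v$. First, $\EE[Y^t_i|u]$ depends only on $u_{<t}$ and so equals $\nu(X_i)$. Hence $F(Y^{t-1})Y^t_i$ has mean at least $\nu(F)\nu(X_i)$. Second, $\EE[Y^{t-1}_i|u]$ depends only on $u_{\leq t}$, while $\EE[F(Y^t)|u_{\leq t}]=\nu(F)$. Hence $F(Y^t)Y^{t-1}_i$ obeys the same bound. The product therefore has conditional mean at most $2\Cov(F,X_i)$, and $\sum_t\PP(t\leq\tau,i_t=i)=q_i$.
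\end{dem}

\begin{theo}
\label{theo:cov}
Let $K=4\Delta(1+\Delta r^4\kappa^{-2})$, let $n\geq1$ and let $F$ be admissible. Let $\PP$ be either $\PP_{a,b}$ with $a,b\in\UU$, or $\PP^\Lambda_{a,b}$ with $\Lambda\supset B_n(x)$. Then,
$$\Cov(F,\II_{x\to n})\leq K\left(\frac1n\sum_{k=0}^{n-1}\max_{z\in B_n(x)}\PP(z\to k)\right)\sum_{y\in B_n(x)}\Cov(F,D_y)\;.$$
\end{theo}
\begin{dem}
All the quantities are local, so it is enough to treat $\PP^\Lambda_{a,b}$. Let $\eta_e\in\{0,\ldots,r^4\}$ be the number of possible values of $p_e$ which exceed $U_e$. The family formed by the $\sigma_y$, the $-\sigma'_y$ and the $\eta_e$ is monotonic and satisfies the FKG inequality, and $F$ is an increasing function of it.

For $1\leq k\leq n$, consider the following tree. Query both spins at each site of $\partial_k(x)$, and call active those sites where $D>0$. As long as some unexamined edge $e\subset B_n(x)$ has an active endpoint, query $\eta_e$ and the spins at its other endpoint, which becomes active if $e$ is open. This computes $\II_{x\to n}$, because a path from $x$ to $\partial_n(x)$ meets $\partial_k(x)$.

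A variable attached to $y$, or to an edge containing $y$, is queried with probability at most
$$\sum_{z\in B_1(y)\cap B_n(x)}\PP\left(z\to|\dist(x,z)-k|\right)\;.$$
The average of this bound over $k$ is at most $2\Delta\bar\theta$, where $\bar\theta$ is the expression in parentheses in the statement. Averaging Lemma \ref{lemm:OSSS} over $k$, we get:
\begin{equation}
\label{eq:withedges}
\Cov(F,\II_{x\to n})\leq4\Delta\bar\theta\left[\sum_{y\in B_n(x)}\Cov(F,D_y)+\sum_{e\subset B_n(x)}\Cov(F,\eta_e)\right]\;.
\end{equation}

It remains to bound the edge terms. Let $y$ be an endpoint of $e$, and let $F^e\leq F$ be the value of $F$ when $\omega_e$ is replaced by $0$. Since $F^e$ is independent of $\eta_e$,
$$\Cov(F,\eta_e)\leq r^4\,\EE[F-F^e]\;.$$
Freeze all the variables except $(s,s')=(\sigma_y,\sigma'_y)$. Write $F(s,s')$ for the resulting function, $\EE_*$ and $\Cov_*$ for the conditional mean and covariance, and $o=o_y$. The pair $(s\wedge o,s'\vee o)$ is allowed, and it makes $D_y\leq0$, hence $\omega_e=0$. Therefore $F^e\geq F(s\wedge o,s'\vee o)$.

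Conditionally, $s$ and $s'$ are independent, and each equals $o$ with probability at least $\kappa$. For a variable $s$ with law $\pi$,
\begin{equation}
\label{eq:pairs}
\Cov(\phi(s),s)=\sum_{i>j}\pi_i\pi_j\,(i-j)(\phi(i)-\phi(j))\;.
\end{equation}
Keeping only the pairs which contain $o$, we obtain
\begin{eqnarray*}
\EE_*[F(s,s')-F(s\wedge o,s')]&\leq&\kappa^{-1}\Cov_*(F,s)\;,\\
\EE_*[F(s,s')-F(s,s'\vee o)]&\leq&\kappa^{-1}\Cov_*(F,-s')\;.
\end{eqnarray*}
The law of $s\wedge o$ is at most $\kappa^{-1}$ times the law of $s$. So we may replace $s$ by $s\wedge o$ on the left of the second line, at the cost of a factor $\kappa^{-1}$. Adding the two lines gives $\EE_*[F-F^e]\leq\kappa^{-2}\Cov_*(F,D_y)$.

Finally, $\EE_*F$ and $\EE_*D_y$ are increasing functions of the frozen variables, so the FKG inequality gives $\EE[\Cov_*(F,D_y)]\leq\Cov(F,D_y)$. Thus $\Cov(F,\eta_e)\leq r^4\kappa^{-2}\Cov(F,D_y)$, which we insert in (\ref{eq:withedges}).
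\end{dem}

\section{Exponential mixing at almost every field}
\label{sec:mixing}
We shall use Theorem \ref{theo:cov} twice. With $F=g_x$, it shows that percolation has a cost which does not tend to zero with the density of the infinite clusters.

\begin{prop}
\label{prop:cost}
Let $a<b$ belong to $\UU$. If $\PP_{a,b}(x\to\infty)>0$ for some $x$, then
$$m(b)-m(a)+K\,\Pi(a,b)\geq1\;.$$
\end{prop}
\begin{dem}
By periodicity, $\theta=\max_z\PP_{a,b}(z\to\infty)$ is attained at some $x\in Q$, and $\max_z\PP_{a,b}(z\to k)$ tends to $\theta$. By bounded convergence, Theorem \ref{theo:cov} applies to $F=g_x$. Letting $n\to\infty$,
$$\Cov_{a,b}(g_x,\II_{x\to\infty})\leq K\theta\,\Pi(a,b)\;.$$
On $\{x\to\infty\}$ we have $g_x=D_x\geq1$. Moreover $\EE_{a,b}[g_x]\leq m(b)-m(a)$ by Corollary \ref{coro:identity}. The left-hand side is therefore at least $\theta(1-m(b)+m(a))$, and we divide by $\theta$.
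\end{dem}
With $F=\II_{x\to n}$, Theorem \ref{theo:cov} gives a sharp threshold, by the argument that \cite{DRT} use for the random-cluster model. Their Lemma 3.1 is the following. Suppose that a convergent sequence of nondecreasing differentiable functions $f_n:[0,t_0]\to[0,M]$ satisfies $f_n'\geq nf_n/\sum_{k<n}f_k$ for all $n\geq1$. Then there is $t_1\in[0,t_0]$ such that $f_n(t)$ decays exponentially in $n$ for $t<t_1$, and $\lim_nf_n(t)\geq t-t_1$ for $t>t_1$.

\begin{prop}
\label{prop:sharp}
Let $a<b$ belong to $\UU$, and suppose that $\PP_{a,b}(x\to\infty)=0$ for all $x$. For every compact interval $J\subset\,]a,b[$, there are $C,c>0$ such that
\begin{equation}
\label{eq:decay}
\forall h\in J,\ \forall x,\ \forall n\geq1,\qquad\PP^{B_{2n}(x)}_{h,h}(x\to n)\leq Ce^{-cn}\;.
\end{equation}
In particular, every field in $]a,b[$ is regular.
\end{prop}
\begin{dem}
Let $h_0=(a+b)/2$ and $t_0=(b-a)/2$. For $t\in[0,t_0]$, define:
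$$\theta_{n,x}(t)=\PP^{B_{2n}(x)}_{h_0-t,h_0+t}(x\to n)\;,\qquad\theta_n=\sum_{x\in Q}\theta_{n,x}\;.$$
These functions increase with $t$ and decrease with $n$. For each $k$, we have $\lim_n\theta_{n,x}(t_0)\leq\PP_{a,b}(x\to k)$, so $\theta_n(t_0)\to0$.

Let $\PP$ be the measure in the definition of $\theta_{n,x}$, with $n\geq1$. Then
$$\theta'_{n,x}=\sum_{y\in B_{2n}(x)}\Cov(\II_{x\to n},D_y)\;.$$
If $z\in B_n(x)$, $k<n$ and $j=\lfloor k/2\rfloor$, then $B_{2j}(z)\subset B_{2n}(x)$, so $\PP(z\to k)\leq\theta_j$. Also $1-\theta_{n,x}\geq\PP(\sigma_x=\sigma'_x=o_x)\geq\kappa^2$. Theorem \ref{theo:cov} with $F=\II_{x\to n}$, summed over $x\in Q$, now gives:
$$\kappa^2\theta_n\leq\frac{2K}{n}\left(\sum_{j<n}\theta_j\right)\theta_n'\;.$$
The lemma quoted above applies to $f_n=2K\kappa^{-2}\theta_n$. Since $f_n(t_0)\to0$, we must have $t_1=t_0$. Choosing $t<t_0$ with $J\subset[h_0-t,h_0+t]$, we get (\ref{eq:decay}) by monotonicity in the two fields. By (\ref{eq:boundary}), $\delta_{2n}(h)\leq rCe^{-cn}$, and $\delta_n$ is nonincreasing in $n$.
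\end{dem}
Here is the main result.

\begin{theo}
\label{theo:main}
For every ferromagnet satisfying {\rm (H1)--(H3)}, the regular fields form an open set whose complement has Lebesgue measure zero. For each $h\in\RR$, the following are equivalent:
\begin{description}
\item[(i)] $h$ is regular;
\item[(ii)] $m$ has a finite derivative at $h$, and $m'(h)=\chi(h)$;
\item[(iii)] $\chi(h)$ is finite, and both $m$ and $\chi$ are continuous at $h$.
\end{description}
Moreover, at most countably many fields with $\chi(h)<\infty$ fail to be regular.
\end{theo}
\begin{dem}
Let $\chi_-(h)$ and $\chi_+(h)$ be the lower limits of $\chi$ at $h$ from the left and from the right, taken along $\UU\setminus\{h\}$. The key point is the following implication:
\begin{equation}
\label{eq:gap}
h\in\UU\mbox{ and }\chi_-(h)+\chi_+(h)<2\chi(h)+\frac1K<\infty\quad\Longrightarrow\quad\mbox{(\ref{eq:decay}) holds near }h\;.
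\end{equation}
To prove it, take $a_k\uparrow h$ and $b_k\downarrow h$ in $\UU\setminus\{h\}$, along which $\chi$ tends to $\chi_-(h)$ and $\chi_+(h)$. Since $h\in\UU$, both $\mu_{a_k}$ and $\mu_{b_k}$ converge to $\mu_h$, and $m(b_k)-m(a_k)\to0$. Decomposing according to the finite set $C_x$ writes $\chi(a_k,b_k)$ as a series of expectations of nonnegative local functions. Each term converges to the corresponding term of $\chi(h,h)$. By Fatou's lemma and Corollary \ref{coro:identity},
$$\liminf_k\chi(a_k,b_k)\geq\chi(h,h)=\chi(h)\;.$$
Identity (\ref{eq:identity}) then yields
$$\limsup_k\Pi(a_k,b_k)\leq\chi_-(h)+\chi_+(h)-2\chi(h)<\frac1K\;.$$
For large $k$, Proposition \ref{prop:cost} shows that $\PP_{a_k,b_k}(x\to\infty)=0$ for all $x$. Proposition \ref{prop:sharp} gives (\ref{eq:gap}), and shows that $h$ is regular.

By Lemma \ref{lemm:easy}, the regular fields form an open set, and (i) implies (ii) and (iii). Either of (ii) and (iii) makes $m$ continuous at $h$, so that $h\in\UU$. It is clear from (\ref{eq:gap}) that (iii) implies (i).

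Assume (ii), and suppose that $\chi_+(h)>\chi(h)+\eps$ for some $\eps>0$. By (\ref{eq:russo}), $m'\geq\chi(h)+\eps$ almost everywhere on a right neighbourhood of $h$. As $m$ is nondecreasing, $m(h+s)-m(h)\geq(\chi(h)+\eps)s$ for small $s>0$, which contradicts (ii). Hence $\chi_+(h)\leq\chi(h)$, and likewise $\chi_-(h)\leq\chi(h)$. So (i) follows from (\ref{eq:gap}).

For the last assertion we use an observation on arbitrary real functions which goes back to W.~H.~Young. If $h\in\UU$ and $\chi(h)<\chi_+(h)$, choose rationals $q$ and $q'>h$ such that
$$\chi(h)<q\;,\qquad\chi>q\ \mbox{ on }\ \UU\,\cap\,]h,q'[\;.$$
Two distinct fields cannot be given the same pair $(q,q')$, so there are countably many such $h$. The same holds on the left, and the complement of $\UU$ is countable. Thus (\ref{eq:gap}) applies to all but countably many fields with $\chi(h)<\infty$. Since $\chi$ is finite almost everywhere by (\ref{eq:russo}), it applies to almost every field.
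\end{dem}
For the Ising model, \cite{Ott} showed that exponential mixing implies analyticity, by a cluster expansion along the Glauber dynamics. His method works for our ferromagnets, and turns Theorem \ref{theo:main} into a substitute for the Lee--Yang theorem. We give the details for completeness.

\begin{coro}
\label{coro:analytic}
Under {\rm (H1)--(H3)}, the pressure $\psi$ is real-analytic at every regular field, hence outside a closed set of Lebesgue measure zero.
\end{coro}
\begin{dem}
Fix a regular field $h$. One step of the dynamics visits the cosets of $(R+1)\ZZ^d$ in a fixed order. It resamples each spin of the current coset as a quantile of its one-site conditional law, using a fresh uniform variable. This dynamics preserves the order and the measure $\mu_h$. In one step, information travels at most $\ell=R(R+1)^d$ in the supremum norm. If the spins outside a finite set $\Lambda$ are frozen to $\xi$, the dynamics preserves $\mu^\xi_{\Lambda,h}$. It also converges to this measure, since the safe configuration can be reached in one step from anywhere.

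Let $\rho(t)$ be the maximum over $x$ of the probability that the evolutions started from $1$ and from $r$ differ at $x$ at time $t$. Comparison with frozen boundaries gives $\limsup_t\rho(t)\leq\delta_L$ for all $L$, so $\rho(t)\to0$. As in \cite{MartinelliOlivieri},
$$\rho(2t)\leq|B_L(0)|\rho(t)^2+\delta_L\;.$$
The first term covers the case where the two evolutions differ somewhere in $B_L(x)$ at time $t$. In the other case, they agree there with a stationary evolution $\zeta$. From then on, they lie between the two evolutions started from $\zeta_t$ in $B_L(x)$ with the outside frozen to $1$ and to $r$. The law of the lower one stays above $\mu^-_{B_L(x),h}$, and that of the upper one stays below $\mu^+_{B_L(x),h}$. So they differ at $x$ with probability at most $\delta_L$.

Taking for $L$ a large multiple of $\log(1/\rho(t))$ gives $\rho(2t)\leq\rho(t)^{3/2}$ for large $t$. Given a small $\eps>0$, we can therefore fix $T$ with $T^d\rho(T)\leq\eps$.

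Run the stationary evolution $\zeta$ over negative times, and let $P_i=Ti+\{0,\ldots,T-1\}^d$. The cell $(i,k)\in\ZZ^d\times\NN$ carries the uniform variables used in $P_i$ between times $-(k+1)T$ and $-kT$. Call it \emph{bad} if the two extreme evolutions started at time $-(k+1)T$ differ in $P_i$ at time $-kT$. This has probability at most $\eps$, and depends on the cells $(j,k)$ with $\|j-i\|_\infty\leq\ell$. For the same $j$, call the cells $(j,k+1)$ the children of $(i,k)$.

For finite $S\subset\ZZ^d$, let $\Gamma_S$ be the smallest set of cells containing $S\times\{0\}$ and the children of each of its bad cells. It is almost surely finite if $(2\ell+1)^d\eps<1$. The event $\{\Gamma_S=\Gamma\}$ is determined by the cells within supremum distance $\ell$ of $\Gamma$. On this event, so are the values of $\zeta_0$ on $\bigcup_{i\in S}P_i$.

Say that two cells are adjacent if their distance is at most $2\ell$. A \emph{polymer} is a finite connected set $\Gamma$ of cells whose base $S(\Gamma)=\{i:(i,0)\in\Gamma\}$ is not empty. Two polymers are compatible if their distance exceeds $2\ell$. For complex $z$, put
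$$\phi_i=\exp\Big(z\sum_{x\in P_i}\zeta_0(x)\Big)-1\;,\qquad W(\Gamma)=\EE\Big[\prod_{i\in S(\Gamma)}\phi_i\,;\,\Gamma_{S(\Gamma)}=\Gamma\Big]\;.$$
Let $\Lambda=\bigcup_{i\in I}P_i$ with $I$ finite. Expand $\prod_{i\in I}(1+\phi_i)$ as a sum over $S\subset I$, and split $\Gamma_S$ into its connected components. By independence,
$$\Xi_\Lambda(z):=\mu_h\left(e^{z\sum_{x\in\Lambda}\sigma_x}\right)=\sum_{\mathcal G}\prod_{\Gamma\in\mathcal G}W(\Gamma)\;,$$
where $\mathcal G$ runs over the families of pairwise compatible polymers with bases in $I$.

Choose $z_0>0$ such that $|\phi_i|\leq\eps$ for $|z|<z_0$. If $|S(\Gamma)|\geq|\Gamma|/2$, then $|W(\Gamma)|\leq\eps^{|\Gamma|/2}$. Otherwise, $\Gamma_{S(\Gamma)}=\Gamma$ forces $\Gamma$ to contain at least $|\Gamma|/(2(2\ell+1)^d)$ bad cells, a fixed fraction of which are pairwise non-adjacent. In both cases $|W(\Gamma)|\leq(2\eps^{c})^{|\Gamma|}$, where $c>0$ depends only on $d$ and $\ell$. For $\eps$ small enough, it follows that for every polymer $\Gamma$,
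$$\sum_{\Gamma'\mbox{ \scriptsize incompatible with }\Gamma}|W(\Gamma')|e^{|\Gamma'|}\leq|\Gamma|\;.$$
Under this condition, the theorem of \cite{KoteckyPreiss} says that the sum over $\mathcal G$, restricted to any finite set of polymers, does not vanish. These restricted sums converge uniformly to $\Xi_\Lambda$, and $\Xi_\Lambda(0)=1$. By Hurwitz's theorem, $\Xi_\Lambda$ has no zero in $\{|z|<z_0\}$.

The analytic functions $|\Lambda|^{-1}\log\Xi_\Lambda$ vanish at $0$ and have real part at most $rz_0$, so they are locally bounded. For real $z$, they converge along large cubes to $(\psi(h+z)-\psi(h))/|Q|$. Vitali's theorem concludes.
\end{dem}

\section{Threshold phenomenon on $\{1,\ldots,r\}^{\ZZ^d}$}
\label{sec:threshold}
We can now extend Corollary 3.1 of \cite{Rossignol} from product measures to ferromagnets. The events $A_x$ are those of the introduction. The interval $[h_1,h_2]$ may contain phase transitions.

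\begin{coro}
\label{coro:threshold}
Consider a ferromagnet satisfying {\rm (H1)--(H3)}, and let $h_1<h_2$. There is $c>0$, depending only on the ferromagnet, $h_1$ and $h_2$, such that for every increasing Borel set $A\subset\{1,\ldots,r\}^{\ZZ^d}$,
$$\mu_{h_1}(A)(1-\mu_{h_2}(A))\leq\gamma^c\;,\qquad\mbox{where }\gamma=\sup_{h\in[h_1,h_2]}\sup_x\mu_h(A_x)\;.$$
\end{coro}
\begin{dem}
We saw that (\ref{eq:gap}) applies to almost every field. So there is a compact interval $J\subset[h_1,h_2]$ of positive length on which (\ref{eq:decay}) holds. Let $h\in J$. The constants below do not depend on $h$ or $A$, and may change from line to line. If $\gamma=0$, we replace it by an arbitrarily small positive number.

First, we show that
\begin{equation}
\label{eq:volume}
\PP_{h,h}(D_x>0,\ |C_x|>k)\leq Ce^{-ck}\;.
\end{equation}
Divide $\ZZ^d$ into cubes of side $n\geq R$, and call a cube bad if it contains a site $y$ with $y\to n$. By (\ref{eq:decay}), the Markov property and monotonicity, $l$ given cubes at mutual graph distance more than $3n$ are all bad with probability at most $(Cn^de^{-cn})^l$. If $D_x>0$ and $|C_x|>|B_n(0)|$, every cube met by $C_x$ is bad. If also $|C_x|>k$, there is thus a set of $\lceil k/n^d\rceil$ bad cubes, connected through common boundaries or corners, which covers $x$. The number of such sets is exponential in their size, and each has a fixed fraction of cubes at mutual distance more than $3n$. Neither the rate nor the fraction depends on $n$. Fixing $n$ large gives (\ref{eq:volume}).

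Next, we compare covariances with pivotal probabilities. Let $\tilde\sigma$ equal $\sigma'$ on $C_x$ and $\sigma$ elsewhere. By Lemma \ref{lemm:swap}, $\tilde\sigma$ is almost surely allowed, and
$$\Cov_{\mu_h}(\II_A,\sigma_x)=\EE_{h,h}[\II_A(\sigma)D_x]=\EE_{h,h}\left[D_x^+\left(\II_A(\sigma)-\II_A(\tilde\sigma)\right)\right]\;.$$
Suppose that $C_x=S$ with $|S|\leq k$, that $\sigma\in A$ and that $\tilde\sigma\notin A$. Go from $\sigma$ to $\tilde\sigma$ one site at a time, first putting the sites of $S$ in their safe states and then in their final states. All the intermediate configurations are allowed. Since $A$ is increasing, the last one in $A$ belongs to $A_y$ for some $y\in S$. Hence $\mu^\sigma_{S,h}(\bigcup_{y\in S}A_y)\geq C^{-k}$. For a given $S$, this has probability at most $C^kk\gamma$ by Markov's inequality. Summing over the connected sets $S$ containing $x$, and using (\ref{eq:volume}), the covariance is at most $Ce^{-ck}+C^k\gamma$. Taking for $k$ a small multiple of $\log(1/\gamma)$, we obtain:
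\begin{equation}
\label{eq:covpiv}
\Cov_{\mu_h}(\II_A,\sigma_x)\leq C\gamma^c\;.
\end{equation}

We now pass to the product space $[0,1]^\NN$, as in \cite{GrahamGrimmett}. Enumerate the sites as $x_0,x_1,\ldots$. For $u\in[0,1]^\NN$, give to each $\sigma_{x_j}$ in turn the $u_j$-quantile of its conditional law under $\mu_h$ given the previous spins. The values $u_j=0$ and $u_j=1$ select the two ends of the support. This is an increasing map which sends the Lebesgue measure to $\mu_h$. Let $G(u)=\II_A(\sigma)$, and define:
$$I_j=\int\left(G(u|u_j=1)-G(u|u_j=0)\right)du\;,\qquad I=\sum_jI_j\;,\qquad v=\mu_h(A)(1-\mu_h(A))\;.$$
Each value in the support of one of these conditional laws has probability at least $\kappa^\Delta$, as one sees by putting the remaining neighbours in their safe states. By (\ref{eq:pairs}), and then by Harris' inequality in $u_0,\ldots,u_{j-1}$,
\begin{equation}
\label{eq:Ij}
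\kappa^{2\Delta}I_j\leq\mu_h\left[\Cov(\II_A,\sigma_{x_j}\,|\,\sigma_{x_0},\ldots,\sigma_{x_{j-1}})\right]\leq\Cov_{\mu_h}(\II_A,\sigma_{x_j})\;.
\end{equation}
Let $\nabla_{i,j}G$ be $G$ minus its mean over the $i$-th binary digit of $u_j$, and let $M_p=\sum_{i\geq1,j\geq0}\|\nabla_{i,j}G\|_p^2$. Corollary 2.2 of \cite{Rossignol} states that an increasing measurable function on $[0,1]^\NN$ with variance $v$ satisfies $M_2\geq\frac12v\log(v/M_1)$. Here the $i$-th digit of $u_j$ is pivotal with probability at most $2^{1-i}I_j$, so $M_2\leq I/2$ and $M_1\leq I\sup_jI_j$. If $v>0$ and $I<\infty$, we get
$$\frac Iv+\log\frac Iv\geq\log\frac1{\sup_jI_j}\;,\qquad\mbox{hence}\qquad I\geq\frac v2\log\frac1{\sup_jI_j}\;.$$
Together with (\ref{eq:covpiv}) and (\ref{eq:Ij}), this provides $\gamma_0\in\,]0,1[$ such that, for $\gamma\leq\gamma_0$,
$$\sum_x\Cov_{\mu_h}(\II_A,\sigma_x)\geq c\,\mu_h(A)(1-\mu_h(A))\log\frac1\gamma\;.$$
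This is also true, trivially, if $v=0$ or $I=\infty$.

We may assume that $\mu_{h_1}(A)>0$ and $\mu_{h_2}(A)<1$. The function $h\mapsto\log\frac{\mu_h(A)}{1-\mu_h(A)}$ is then finite and nondecreasing on $[h_1,h_2]$. By (\ref{eq:russo}), its derivative is at least $c\log(1/\gamma)$ almost everywhere on $J$. Integrating,
$$\mu_{h_1}(A)(1-\mu_{h_2}(A))\leq\frac{\mu_{h_1}(A)(1-\mu_{h_2}(A))}{\mu_{h_2}(A)(1-\mu_{h_1}(A))}\leq\gamma^{c|J|}\;.$$
The left-hand side never exceeds $1/4$, so the case $\gamma>\gamma_0$ is covered by decreasing the exponent.
\end{dem}
{\bf Remark:} Neither exception in Theorem \ref{theo:main} can be dropped. In dimension at least two, the Ising model at very low temperature is not regular at zero field, although its plus state has a finite susceptibility. We do not know whether the set of non-regular fields is always countable. By the theorem, this is the same as asking whether $\{\chi=\infty\}$ is countable. Nor do we know whether the theorem extends to monotone interactions involving three or more spins, since Lemma \ref{lemm:swap} relies on the pair structure.

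\end{document}
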